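\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\eps}{\epsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\pr}{\mathbb{P}}
\DeclareMathOperator{\err}{err}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Bounded Space Differentially Private Quantiles\\ Without Rank Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alabi, Ben-Eliezer and Chaturvedi showed that an $\alpha$-approximate quantile of a stream of $n$ items from a universe $\calX$ can be released with $\eps$-differential privacy and failure probability $\beta$ in space
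$O\big(\frac{\log(|\calX|/\beta)\log(\alpha\eps n)}{\alpha\eps}\big)$.
Their proof imports the analysis of the Greenwald--Khanna sketch and builds a score function out of the upper and lower rank bounds that the sketch maintains. We give a proof of about a page that imports no result and needs no rank bounds. Older stream items absorb their younger neighbors at a limited rate, and one induction shows that the resulting data set has nearly the same ranks as the stream. The ordinary offline exponential mechanism is then run on that data set. We recover both parts of their main theorem, with better constants.
\end{abstract}

\section{Introduction}

The $q$-quantile of $n$ items is the one in position $\lceil qn\rceil$ of the sorted order. When the items describe individuals, one wants to release it with differential privacy. When they arrive in a long stream, one also wants to avoid storing them. Either requirement forces an approximate answer, so we accept any value whose rank is within $\alpha n$ of the target.

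Alabi, Ben-Eliezer and Chaturvedi \cite[Theorem 4.11]{ABC} showed that both requirements can be met in space logarithmic in $n$. Their proof has three layers. The first is the Greenwald--Khanna (GK) sketch \cite{GK}, which keeps a lower and an upper rank bound for each stored item. Its space bound, which they cite, is proved by sorting the stored items into bands and arranging them in a tree. The second layer extends the rank bounds to an estimated rank interval for every point of the universe, and controls the error of that estimate \cite[Lemmas 3.6, 4.2, 4.3]{ABC}. The third applies the exponential mechanism to a score defined by these intervals \cite[Lemmas 4.7, 4.9, 4.10]{ABC}. Most of the work lies in the first two layers, which suggests a question:
\begin{quote}
\emph{Is there a short proof of the whole theorem, sketch included, that never keeps track of rank bounds?}
\end{quote}

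\subsection{Our Contributions}

We give such a proof. It has two parts.
\begin{enumerate}
\item We analyze \texttt{AgeMerge}, a stripped-down form of the sketch of Gribelyuk, Sawettamalya, Wu and Yu \cite{GSWY}. It stores only an arrival time and a weight with each item, and has a single merge rule. We show directly that the weighted items form a data set whose ranks are close to those of the stream (Lemma~\ref{lem:close}). The reason is that \emph{no weight can move past an item while that item is stored}.
\item Since the sketch is itself a data set, no new score function is needed. Our algorithm \texttt{DPExpAge} applies the offline mechanism to it, and the theorem follows in a few lines (Theorem~\ref{thm:main}).
\end{enumerate}
The simplification comes from Lemma~\ref{lem:close}. It replaces both the rank bookkeeping inside the sketch and the whole second layer above, and these would remain if one merely substituted \cite{GSWY} for \cite{GK} in the original proof. Repeated values and the ends of the universe need no separate treatment. The other steps are short known arguments, which we credit below and prove in full.

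\section{Related Work}

\subsection{Quantile Sketches}

Exact selection in one pass needs linear space \cite{MP}. For rank error $\alpha n$, Manku, Rajagopalan and Lindsay \cite{MRL} keep a weighted data set of size $O(\alpha^{-1}\log^2(\alpha n))$, which is one logarithm too large for our purpose. Greenwald and Khanna \cite{GK} achieve $O(\alpha^{-1}\log(\alpha n))$, and this is optimal for deterministic comparison-based sketches \cite{CV}. Smaller sketches use randomness \cite{KLL} or leave the comparison model \cite{GSW}.

Assadi, Joshi, Prabhu and Shah \cite{AJPS} removed the tree from the GK analysis, but kept the bands and the rank bounds. The simplest earlier analysis we know, and the work closest to ours, is that of Gribelyuk et al.\ \cite{GSWY}. They combine the GK sketch with its mirror image and store $(2+o(1))\alpha^{-1}\log(\alpha n)$ items. We take two ideas from them: merging a younger item into an older neighbor on either side, and bounding the space by a potential that decays with age. Lemma~\ref{lem:size} should therefore be regarded as theirs. Their sketch retains GK-style rank bounds, which we discard.\footnote{The internals of \cite{GSWY} are described from memory and have not been rechecked against the published text.} A capacity that grows with age is already present in \cite{GK}.

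\subsection{Differential Privacy}

\paragraph{Offline quantiles:}
The exponential mechanism and its analysis are due to McSherry and Talwar \cite{MT}. Smith \cite{Smith} used it for quantiles, sampling first an interval between data points and then a point of that interval.

\paragraph{Streaming quantiles:}
The observation that the error bound of a deterministic sketch also bounds its sensitivity comes from \cite{ABC}, and we use it in the same way. Kaplan and Stemmer \cite{KS} take another route. They sanitize the stream block by block and feed the result to a non-private sketch, which gives a better dependence on $|\calX|$ under approximate privacy. Their reduction is short, but it relies on two substantial black boxes: an offline private sanitizer for all thresholds, and a quantile sketch.

\section{Preliminaries and Notation}

The universe is $\calX=\{1,\dots,|\calX|\}$, with $|\calX|\ge2$. Space is counted in words, each holding an item or a number. As in \cite{ABC}, we disregard rounding in real arithmetic and sampling.

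\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS}]
Streams $X,X'\in\calX^n$ are \emph{neighbors} if they differ in one position. A randomized algorithm $M:\calX^n\to\calX$ is \emph{$\eps$-differentially private} if $\pr[M(X)=x]\le e^{\eps}\,\pr[M(X')=x]$ for all neighbors $X,X'$ and all $x\in\calX$.
\end{definition}

\subsection{Quantile Approximation}

For a stream or multiset $X$ and a set $R\subseteq\calX$, let $X(R)$ be the number of items of $X$ in $R$. We write $X({<}x)$ and $X({\le}x)$ for the numbers of items less than $x$ and at most $x$.

\begin{definition}
Let $X$ have $n$ items, let $q\in[0,1]$, and put $r=\lceil qn\rceil$. The \emph{error} of $x\in\calX$ is the distance from $r$ to the rank interval $[X({<}x),X({\le}x)]$, that is,
\[
\err_X(x)=\max\{0,\ X({<}x)-r,\ r-X({\le}x)\}.
\]
We call $x$ an \emph{$\alpha$-approximate $q$-quantile} if $\err_X(x)\le\alpha n$.
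\end{definition}

The error vanishes at the least $x$ with $X({\le}x)\ge r$. A \emph{ray} is an initial or final segment of $\calX$. The formula for the error shows that if $X$ and $Y$ both have $n$ items, then
\begin{equation}\label{eq:lip}
|\err_X(x)-\err_Y(x)|\le\max_{\text{rays }R}|X(R)-Y(R)|\qquad\text{for all }x\in\calX.
\end{equation}

\section{The Differentially Private Algorithm}

\paragraph{Outline:}
Algorithm~\ref{alg:sketch} replaces the stream $X$ by a multiset $Y$ that has nearly the same ranks (Lemma~\ref{lem:close}) and few distinct values (Lemma~\ref{lem:size}). Algorithm~\ref{alg:dp} runs the exponential mechanism on $Y$, and Theorem~\ref{thm:main} states its guarantees.

\subsection{\texttt{AgeMerge}: Non-private Quantile Streaming}

We keep a list of entries $(x_i,i,w_i)$, sorted by the value $x_i$. Here $i$ is the arrival time, which also serves as the name of the entry, and the weight $w_i$ is the number of stream items that the entry represents. Ties in value, and the choice of which pair to merge, are settled by any fixed rule.

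\begin{algorithm}[ht]
\KwData{$X=(x_1,\dots,x_n)$}
\KwIn{$\gamma>0$ (sketch accuracy)}
\For{$t=1,\dots,n$}{
  Insert $(x_t,t,1)$ into the sorted list\;
  \While{two adjacent entries, in either order, have arrival times $i<j$ and $w_i+w_j\le1+\gamma(t-i)$}{
    Add $w_j$ to $w_i$ and delete entry $j$\;
  }
}
\caption{\texttt{AgeMerge}: Older Entries Absorb Younger Neighbors}
\label{alg:sketch}
\end{algorithm}

Let $X_t=(x_1,\dots,x_t)$, and let $Y_t$ be the multiset containing $w_i$ copies of $x_i$ for each entry $i$ present after step $t$. Both have $t$ items. The merge rule ensures that after step $t$ every entry satisfies
\begin{equation}\label{eq:cap}
w_i-1\le\gamma(t-i).
\end{equation}

\begin{lemma}\label{lem:close}
For every $t\ge0$ and every ray $R$, we have $|Y_t(R)-X_t(R)|\le\gamma t$.
\end{lemma}

\begin{proof}
The complement of a ray is a ray, so it suffices to prove $Y_t(R)-X_t(R)\le\gamma t$. We use strong induction on $t$. Suppose that $R$ is an initial segment; for a final segment, exchange left and right below. If $Y_t(R)=0$, as happens for $t=0$, there is nothing to prove. Otherwise let $i$ be the rightmost entry with value in $R$ after step $t$.

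Follow the total weight $W$ to the left of entry $i$, from its insertion to the end of step $t$. Everything to its left has value in $R$, so initially $W\le Y_{i-1}(R)$. No merge increases $W$, since such a merge would have to jump over entry $i$ or delete it. An insertion increases $W$ only if the new item is in $R$, and then by one. Hence, after step $t$,
\[
Y_t(R)=W+w_i\le Y_{i-1}(R)+\big(X_t(R)-X_i(R)\big)+w_i .
\]
Since $X_i(R)=X_{i-1}(R)+1$, the induction hypothesis and \eqref{eq:cap} give
\[
Y_t(R)-X_t(R)\le\big(Y_{i-1}(R)-X_{i-1}(R)\big)+(w_i-1)\le\gamma(i-1)+\gamma(t-i)\le\gamma t.\qedhere
\]
\end{proof}

\begin{lemma}[after \cite{GSWY}]\label{lem:size}
After step $t$, the list has $s\le3+\frac2\gamma\ln(1+\gamma t)$ entries.
\end{lemma}

\begin{proof}
Give the $k$th stream item the charge $1/(1+\gamma(t-k))$, which increases with $k$. Consider two adjacent entries with arrival times $i<j$. They cannot be merged, so together they represent more than $1+\gamma(t-i)$ items. All of these arrived at time $i$ or later, because weight only passes to older entries. Their total charge therefore exceeds $1$. Summing over the $s-1$ adjacent pairs counts each item at most twice, so
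\[
s-1\le2\sum_{a=0}^{t-1}\frac1{1+\gamma a}\le2+\frac2\gamma\ln(1+\gamma t).\qedhere
\]
\end{proof}

\subsection{\texttt{DPExpAge}: The Exponential Mechanism on the Sketch}

\begin{algorithm}[ht]
\KwData{$X=(x_1,\dots,x_n)$}
\KwIn{$\eps$ (privacy parameter), $\gamma$ (sketch accuracy), $q$ (target quantile)}
Run Algorithm~\ref{alg:sketch}, and let $Y=Y_n$ and $\Delta=2\gamma n+1$\;
Output $x\in\calX$ with probability proportional to $m_Y(x)=\exp\big(-\frac{\eps}{2\Delta}\err_Y(x)\big)$\;
\caption{\texttt{DPExpAge}: Private Quantiles in Bounded Space}
\label{alg:dp}
\end{algorithm}

\paragraph{Sampling in small space:}
The $s$ stored values and the gaps around them split $\calX$ into at most $2s+1$ intervals, and $m_Y$ is constant on each. One scan of the list finds the total mass of every interval. We pick an interval with probability proportional to its mass, and then a uniform point in it. This takes $O(s)$ operations and words. During a step of Algorithm~\ref{alg:sketch} the list holds at most one extra entry, so by Lemma~\ref{lem:size} the total space is
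\begin{equation}\label{eq:space}
O\big(1+\gamma^{-1}\ln(1+\gamma n)\big).
\end{equation}
The algorithm makes one pass and need not know $n$ in advance.

\begin{theorem}\label{thm:main}
Let $\eps>0$, $\alpha,\beta\in(0,1)$, $q\in[0,1]$ and $L=\ln(|\calX|/\beta)$. Algorithm~\ref{alg:dp} is $\eps$-differentially private for every $\gamma>0$. Its output $\hat x$ satisfies the following.
\begin{enumerate}
\item With $\gamma=\alpha$, the space is $O(\alpha^{-1}\log(2+\alpha n))$, and with probability at least $1-\beta$,
\[
\err_X(\hat x)\le\alpha n+\frac{2(2\alpha n+1)L}{\eps}.
\]
\item With $\gamma=\alpha/(2+8L/\eps)$ and $n\ge4L/(\alpha\eps)$, the output is an $\alpha$-approximate $q$-quantile with probability at least $1-\beta$. If $\eps\le2L$, and in particular if $\eps\le1$, the space is
\[
O\left(\frac{\log(|\calX|/\beta)\,\log(\alpha\eps n)}{\alpha\eps}\right).
\]
For larger $\eps$, the space is as in statement 1.
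\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:close} and \eqref{eq:lip}, every stream $X$ and its sketch $Y$ satisfy
\begin{equation}\label{eq:near}
|\err_Y(x)-\err_X(x)|\le\gamma n\qquad\text{for all }x\in\calX.
\end{equation}

\emph{Privacy.} Let $X,X'$ be neighbors, with sketches $Y,Y'$. Then $|\err_X-\err_{X'}|\le1$ by \eqref{eq:lip}, and so $|\err_Y-\err_{Y'}|\le\Delta$ by \eqref{eq:near}. Passing from $Y$ to $Y'$ changes each mass, and hence the total mass, by a factor of at most $e^{\eps/2}$ in either direction. Each output probability therefore changes by a factor of at most $e^{\eps}$.

\emph{Accuracy.} The total mass is at least $1$, because $\err_Y$ vanishes somewhere. Each $x$ with $\err_Y(x)>2\Delta L/\eps$ has mass less than $e^{-L}=\beta/|\calX|$, so the probability of choosing any such $x$ is at most $\beta$. Otherwise, \eqref{eq:near} gives
\begin{equation}\label{eq:acc}
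\err_X(\hat x)\le\gamma n+\frac{2(2\gamma n+1)L}{\eps}=\gamma n\Big(1+\frac{4L}{\eps}\Big)+\frac{2L}{\eps}.
\end{equation}

\emph{Parameters.} Statement 1 is \eqref{eq:space} and \eqref{eq:acc} with $\gamma=\alpha$. In statement 2, each of the last two terms of \eqref{eq:acc} is at most $\alpha n/2$. If $\eps\le2L$, then $1/\gamma\le12L/(\alpha\eps)$. Also $1+\gamma n\le1+\alpha\eps n/(8L)\le\alpha\eps n$, since $\alpha\eps n\ge4L\ge4\ln2$. If instead $\eps>2L$, then $\alpha/6\le\gamma\le\alpha$. In both cases \eqref{eq:space} gives the stated space.
\end{proof}

This completes the proof. The remaining remarks compare the statement with \cite[Theorem 4.11]{ABC}.

\begin{remark}[Statement 1]
The bound in \cite{ABC} is $2\alpha n+2(4\alpha n+2)L/\eps$, which is twice ours. It is stated there for the distance from $\lceil qn\rceil$ to an estimated rank interval. That interval contains the true one, so a bound on $\err_X$ is stronger.
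\end{remark}

\begin{remark}[Statement 2]
The proof in \cite{ABC} uses sketch accuracy $\alpha\min\{\eps,1\}/(24L)$, so its space bound is to be read with $\min\{\eps,1\}$ in place of $\eps$. Our $\gamma$ is always at least this large.

The length condition is printed there as $n>L/(12\alpha\eps)$, but the proof uses $n\ge12L/(\alpha\eps)$, which implies ours. A standard packing argument (cf.\ \cite{HT}) shows that no algorithm achieves the printed constant. Take $q=\beta=1/2$, $\alpha=1/4$, $\eps=1$ and $n$ even. The only valid answer on the stream $(x,\dots,x)$ is $x$. By privacy, on any fixed stream each $x\in\calX$ is then output with probability at least $e^{-n}/2$. This forces $n\ge\ln(|\calX|/2)$, about three times the printed threshold when $\calX$ is large.
\end{remark}

\begin{remark}[The choice of sketch]
The theorem in \cite{ABC} is phrased for a mechanism built on the GK sketch, and changing the sketch is what lets us prove the space bound from scratch. The privacy and accuracy arguments also apply to their mechanism. In the GK sketch, the upper rank bound of a stored item exceeds the lower bound of its predecessor by at most $2\alpha n$. Their estimated interval for $x$ runs from the lower bound of the last stored item below $x$ to the upper bound of the first one above $x$. It thus contains the true interval and overshoots each end by at most $2\alpha n$. So its distance from $\lceil qn\rceil$ vanishes for some $x$ and satisfies \eqref{eq:near} with $\gamma=2\alpha$. These are the only properties of $\err_Y$ that the two arguments use.
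\end{remark}

\section{Conclusion \& Future Work}

Private quantile estimation in bounded space follows from one induction, one harmonic sum and the exponential mechanism. We mention two directions in which the argument might be pushed.
\begin{description}
\item[Sensitivity versus accuracy:] The factor $L/\eps$ in the space arises because the sensitivity of the sketch is bounded through its error. Alabi et al.\ ask whether $\alpha^{-1}\eps^{-1}$ can be replaced by $\alpha^{-1}+\eps^{-1}$. Our proof does not address this.
\item[Other merge rules:] Lemma~\ref{lem:close} holds for every rule that merges adjacent entries and respects \eqref{eq:cap}, whichever entry survives and whenever the merges take place. This freedom may help in designing sketches that are smaller on typical inputs.
\end{description}

\begin{thebibliography}{99}

\bibitem{ABC} D. Alabi, O. Ben-Eliezer and A. Chaturvedi. Bounded space differentially private quantiles. arXiv:2201.03380, January 2022. Also in \emph{Transactions on Machine Learning Research}, 2023. Numbering and quoted constants refer to the January 2022 version.

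\bibitem{AJPS} S. Assadi, N. Joshi, M. Prabhu and V. Shah. Generalizing Greenwald-Khanna streaming quantile summaries for weighted inputs. arXiv:2303.06288, 2023.

\bibitem{CV} G. Cormode and P. Vesel\'y. A tight lower bound for comparison-based quantile summaries. In \emph{PODS}, 2020.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{GK} M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. In \emph{SIGMOD}, 2001.

\bibitem{GSWY} E. Gribelyuk, P. Sawettamalya, H. Wu and H. Yu. Simple \& optimal quantile sketch: Combining Greenwald-Khanna with Khanna-Greenwald. In \emph{PODS}, 2024. doi:10.1145/3651610.

\bibitem{GSW} M. Gupta, M. Singhal and H. Wu. Optimal quantile estimation: Beyond the comparison model. arXiv:2404.03847, 2024.

\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

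\bibitem{KS} H. Kaplan and U. Stemmer. A note on sanitizing streams with differential privacy. arXiv:2111.13762, 2021.

\bibitem{KLL} Z. Karnin, K. Lang and E. Liberty. Optimal quantile approximation in streams. In \emph{FOCS}, 2016.

\bibitem{MRL} G. S. Manku, S. Rajagopalan and B. G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. In \emph{SIGMOD}, 1998.

\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MP} J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science} 12, 1980.

\bibitem{Smith} A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}, 2011.

\end{thebibliography}

\end{document}
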